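# A Sharp ℓ₁ Phase Transition for Sparse Sensing Matrices with Column Degrees at Least Three, via Exact Density Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the measurement system $y=Ax^\natural+w$, where $A$ is a random sparse $\pm1$ matrix with prescribed, bounded row and column degrees. We give a density evolution (DE) that makes no Gaussian approximation. For every strongly convex separable regularizer, it has a unique square-integrable fixed point, which gives the limiting error of the M-estimator.

Our main result concerns $\ell_1$ minimization when all column degrees are at least three. Every such ensemble has a sharp threshold on the fraction of nonzero entries, and the DE determines it. Below the threshold, recovery is exact with high probability, and it is stable under noise. Above it, every minimizer is wrong in a linear number of entries. The threshold is a continuous and computable function of the degree distributions.

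For preferential sensing, where signal blocks have their own degrees and weights, we determine the recovery region up to its boundary. Under the same degree condition, we also find the limiting prediction error of the noisy Lasso.

## 1 Introduction

Consider the sensing relation
$$y=Ax^\natural+w,\tag{1}$$
with $A\in\mathbb R^{m\times n}$, and the regularized M-estimator
$$\hat x\in\arg\min_x\ \frac1{2\gamma}\|y-Ax\|_2^2+\sum_i f(x_i).\tag{2}$$

Zhang, Abdi and Fekri [1] proposed to design a sparse $A$ in the way that low-density parity-check codes are designed [2]. One chooses the degree distributions that minimize $m/n$, subject to a DE condition for perfect noiseless recovery. Their DE is a heuristic that replaces all messages by Gaussians.

This program presupposes that each bounded-degree ensemble has a recovery threshold and that some DE locates it. We prove both statements for $\ell_1$ minimization with column degrees at least three.

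**Related work.** For Gaussian matrices, the $\ell_1$ threshold is the Donoho–Tanner curve [3], and the Lasso risk is given by state evolution [4]. Universality theorems extend that curve to other matrices [5, 6, 7]. They give conditions for Gaussian behavior, and do not describe how a threshold depends on bounded degrees.

For sparse matrices, expansion [8] and linear-programming decoding [9] give sufficient conditions for $\ell_1$ recovery, without matching converses. Rigorous DE is available for verification decoding [10] and for Bayesian marginals over finite alphabets [11]. Bayesian message passing with sparse sensing matrices is studied numerically in [12]. Min-sum is known to solve convex problems under diagonal dominance [13], which we do not assume. To our knowledge, even the existence of a sharp $\ell_1$ threshold was open for the ensembles considered here.

There is a specific obstacle. A DE controls mean squares, so it yields a dual certificate with a small $\ell_2$ error. For Gaussian matrices, such an error can be absorbed because null vectors are spread out in $\ell_2$. Sparse matrices can have null vectors with nearly all their $\ell_2$ mass on $o(n)$ entries [14]. We overcome this by showing that the certificate's error can be made small in every $L^q$ with $q<\infty$ (Lemma 2).

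Several ingredients are borrowed. Regularized response functions on trees were used for load balancing in [15], and our treatment of tree recursions follows [16, 17]. Lemma 1 starts from the expansion argument of [8]. Small singular values are counted as in [18]. The comparison in Appendix D.2 is a variant of the contraction principle [19].

**Contributions.** All degrees are bounded. Except in Theorem 1 and its multi-block version, column degrees are at least three.

- **Regular sensing.** We give an exact DE for strongly convex regularizers (Theorem 1) and a sharp $\ell_1$ threshold (Theorem 2). The threshold is continuous and computable (Theorem 3). For the noisy Lasso, we obtain the limiting prediction error and $\ell_1$ norm, but not the exact estimation error (Theorem 4).
- **Preferential sensing.** For finitely many blocks, we obtain the error in each block for strongly convex regularizers, and the sharp recovery region of weighted $\ell_1$ minimization (Theorem 5).

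**Organization.** Section 2 defines the ensemble. Sections 3 and 4 treat regular and preferential sensing. Section 5 covers binary matrices, and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Description

Columns of $A$ are variable nodes and rows are check nodes. We make the following assumptions as $n\to\infty$.

- **Degrees.** All degrees lie between $1$ and a fixed $\Delta$. The fraction of variables of degree $\ell$ tends to $\lambda_\ell$, and the fraction of checks of degree $d$ tends to $\rho_d$. Thus $m/n\to\delta=\sum_\ell\ell\lambda_\ell/\sum_d d\rho_d$.
- **Matrix.** Degrees are assigned to nodes uniformly at random, and half-edges are matched uniformly. Each edge receives an independent fair sign. The entry $A_{ai}$ is the sum of the signs on the edges between $a$ and $i$.
- **Independence.** The matrix, the signal and the noise are independent.

The graph is simple with probability bounded away from zero. Our results therefore also hold after conditioning on simplicity, which makes all entries lie in $\{0,\pm1\}$.

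In terms of the error $h=x-x^\natural$, problem (2) has the form
$$\hat h=\arg\min_h\ \frac1{2\gamma}\|w-Ah\|_2^2+\sum_iF_i(h_i),\tag{3}$$
with $F_i(h)=f(x_i^\natural+h)$. We call (3) *admissible* if:

- the $w_a$ are i.i.d. with finite second moment;
- the $F_i$ are i.i.d. closed $\kappa$-strongly convex functions, for a fixed $\kappa>0$, with $\mathbb E(\arg\min F_i)^2<\infty$.

Ridge regression and the elastic net are admissible when the signal and the noise are i.i.d. with finite variance.

**Notations.** "With high probability" (w.h.p.) means with probability tending to one. The vector $h_U$ agrees with $h$ on $U$ and vanishes elsewhere. Constants do not depend on $n$.

## 3 Sensing Matrix for Regular Sensing

### 3.1 Density evolution

A min-sum message from a variable is a convex function $M$. We record it by its *response* $\varphi(u)=\arg\min_h\{M(h)-uh\}$, which is nondecreasing and $1/\kappa$-Lipschitz. The state of the DE is a probability law on such functions. One iteration has two steps. All draws are independent, and the $\omega$'s are fair signs.

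**Check step.** Draw $d$ with probability proportional to $d\rho_d$, responses $\varphi_1,\dots,\varphi_{d-1}$, and a noise value $w$. Let $r(z)$ be the unique solution of
$$\gamma r+\sum_{j=1}^{d-1}\omega_j\varphi_j(\omega_jr)=w-z.\tag{4}$$

**Variable step.** Draw $\ell$ with probability proportional to $\ell\lambda_\ell$, functions $r_1,\dots,r_{\ell-1}$ from the check step, and a cost $F$. The new response $\varphi(u)$ is the unique $h$ with
$$u+\sum_{c=1}^{\ell-1}\omega_cr_c(\omega_ch)\in\partial F(h).\tag{5}$$

A fixed point defines two random variables. The error $H$ solves (5) with $u=0$, $\ell\sim\lambda$, and $\ell$ summands. The scaled residual $R$ solves (4) with $z=0$, $d\sim\rho$, and $d$ summands.

**Theorem 1.** *For an admissible problem, the DE has exactly one fixed point with $\mathbb E\varphi(0)^2<\infty$. For this fixed point, in probability,*
$$\frac1n\|\hat h\|_2^2\to\mathbb EH^2,\qquad \frac1m\|A\hat h\|_2^2\to\mathbb E(w-\gamma R)^2.$$
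*In the case (2), the empirical law of $(x_i^\natural,\hat x_i)$ converges weakly in probability to the law of $(x^\natural,x^\natural+H)$.*

**Remark.** We do not claim that iterating (4) and (5) converges. The proof constructs $H$ by a different iteration, which converges geometrically.

### 3.2 Sensing matrix design

The design criterion is exact recovery from noiseless measurements by
$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=Ax^\natural.\tag{6}$$

Let $\xi$ equal $\pm1$ with probability $\varepsilon/2$ each, and $0$ otherwise. Apply the DE with $w=0$ and
$$F(h)=\frac{h^2}2+\begin{cases}\xi h,&\xi\ne0,\\ |h|,&\xi=0.\end{cases}\tag{7}$$
Write $E_\gamma(\varepsilon)=\mathbb EH^2$ for the error at the fixed point. We will show that $E_0(\varepsilon)=\lim_{\gamma\downarrow0}E_\gamma(\varepsilon)$ exists. Define
$$\varepsilon^*(\lambda,\rho)=\sup\{\varepsilon\in[0,1]:E_0(\varepsilon)=0\}.$$

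**Theorem 2.** *Suppose all variable degrees are at least three. Then $\varepsilon^*>0$. Let $x^\natural$ be any deterministic sequence of signals with $\|x^\natural\|_0/n\to\varepsilon$.*

*(a) If $\varepsilon<\varepsilon^*$, there are $c,K>0$ such that, w.h.p.,*
$$\|x^\natural+h\|_1-\|x^\natural\|_1\ \ge\ c\|h\|_1-K\|Ah\|_1\qquad\text{for all }h\in\mathbb R^n.\tag{8}$$
*In particular, $x^\natural$ is the unique solution of (6).*

*(b) If $\varepsilon>\varepsilon^*$, there is $c>0$ such that, w.h.p., every solution of (6) differs from $x^\natural$ in at least $cn$ entries.*

The exact form of the design problem in [1], for recovery at all densities below $\varepsilon$, is therefore
$$\min_{\lambda,\rho}\ \frac{\sum_\ell\ell\lambda_\ell}{\sum_dd\rho_d}\quad\text{subject to}\quad\varepsilon^*(\lambda,\rho)\ge\varepsilon,\quad\lambda_1=\lambda_2=0.\tag{9}$$

**Theorem 3.** *Fix $\Delta$ and restrict to $\lambda_1=\lambda_2=0$. Then $\varepsilon^*(\lambda,\rho)$ is continuous, so (9) attains its minimum whenever it is feasible. There is an algorithm that computes $\varepsilon^*$ to any prescribed accuracy from rational $(\lambda,\rho)$.*

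We give no bound on the running time of this algorithm.

### 3.3 Example of regular sensing with a Laplacian prior

The choice $f(x)=|x|$ turns (2) into the Lasso. Inequality (8) makes it stable throughout the recovery phase. Indeed, suppose $\|w\|_2\le\gamma\sqrt m$. Comparing the objective at $\hat x$ and at $x^\natural$ gives
$$c\|\hat x-x^\natural\|_1\le(1+K)\sqrt m\,\|A\hat h\|_2-\frac{\|A\hat h\|_2^2}{2\gamma}\le\frac{(1+K)^2}2\,\gamma m.$$

The Lasso may have several solutions, but they share the same fit and the same $\ell_1$ norm. The next theorem determines the prediction error and this norm at every sparsity and noise level.

**Theorem 4.** *Suppose all variable degrees are at least three. Let the signal and the noise be i.i.d. with finite second moments. Let $H_\eta,R_\eta$ be given by the DE for $f(x)=|x|+\eta x^2/2$. Then the limits on the right below exist, and every Lasso solution satisfies, in probability,*
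$$\frac1m\|A(\hat x-x^\natural)\|_2^2\to\lim_{\eta\downarrow0}\mathbb E(w-\gamma R_\eta)^2,\qquad\frac1n\|\hat x\|_1\to\lim_{\eta\downarrow0}\mathbb E|x^\natural+H_\eta|.$$

## 4 Sensing Matrix for Preferential Sensing

### 4.1 Density evolution

Divide the signal into blocks $s=1,\dots,J$ with limiting proportions $\pi_s>0$. Block $s$ has its own degree distribution $\lambda_s$ and its own law of costs. A check has a profile $\mathbf d=(d_1,\dots,d_J)$, which counts its edges into each block. The profiles have limiting law $\rho$, and consistency requires
$$\pi_s\sum_\ell\ell\lambda_{s,\ell}=\delta\sum_{\mathbf d}d_s\rho_{\mathbf d}.$$
Degrees are assigned, and half-edges matched, separately within each block. The high- and low-priority design of [1] is a case with $J=2$.

The DE now keeps one law of responses per block. A check step toward block $s$ draws $\mathbf d$ with probability proportional to $d_s\rho_{\mathbf d}$. It uses $d_{s'}-\mathbf 1\{s'=s\}$ responses from each block $s'$. The variable step in block $s$ uses $\lambda_s$, and a fixed point defines an error $H_s$.

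### 4.2 Sensing matrix design

Fix weights $\beta_s>0$. Write $\beta_i$ for the weight of the block containing $i$, and put $\|x\|_\beta=\sum_i\beta_i|x_i|$.

For block densities $\varepsilon\in[0,1]^J$, use (7) with density $\varepsilon_s$ and with its second term multiplied by $\beta_s$. Set
$$E_\gamma(\varepsilon)=\sum_s\pi_s\mathbb EH_s^2,\qquad\mathcal R=\{\varepsilon:E_0(\varepsilon)=0\}.$$

**Theorem 5.** *Theorem 1 holds in the multi-block ensemble, and the mean square error in block $s$ tends to $\mathbb EH_s^2$.*

*Suppose also that all variable degrees are at least three, and replace the objective $\|x\|_1$ by $\|x\|_\beta$. Then Theorem 4 holds for the weighted norm. For deterministic signals with block densities tending to $\varepsilon$:*

*(a) the conclusion of Theorem 2(a) holds if some $\varepsilon'\in\mathcal R$ has $\varepsilon'_s>\varepsilon_s$ for every $s$;*

*(b) the conclusion of Theorem 2(b) holds if $\varepsilon\notin\mathcal R$.*

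*The set $\mathcal R$ contains all sufficiently small $\varepsilon$.*

In particular, the transition is sharp along every ray with positive coordinates.

## 5 Potential Generalizations

The proofs use the edge signs only to make the signal and the noise symmetric. Hence Theorems 2 and 5(a,b) also hold for unsigned adjacency matrices, provided the nonzero signal entries have independent fair signs.

The threshold is the same. On a tree, row and column sign changes remove all edge signs, and they preserve the law of the signal signs.

## 6 Conclusions

For bounded-degree ensembles with column degrees at least three, $\ell_1$ minimization has a sharp phase transition, and an exact DE locates it. This gives a rigorous criterion for both regular and preferential design.

We have not treated columns of degree two, the behavior at the threshold itself, or the exact estimation error of the noisy Lasso without a ridge term.

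## Appendix A. The limit tree

All proofs, except that of Theorem 3, are written for $J$ blocks.

The graph converges locally to the multi-type Galton–Watson tree described by the DE. Its nodes carry their blocks, signal values, costs and noise values as marks, and its edges carry signs. Give the variable-rooted law mass $1$ and the check-rooted law mass $\delta$. We write $L^p$ and $\langle\cdot,\cdot\rangle$ for functions of these rooted trees. Moving the root turns such a function into a vector indexed by nodes, so $A$ and $A^\top$ act on these functions.

Summing over the edges at the root gives the same edge-rooted measure from either side. Given the block of the edge, its two half-trees are independent. This is unimodularity [17]. It has three consequences:

- $A$ and $A^\top$ have norm at most $\Delta$ on every $L^p$;
- $\langle Ah,\mu\rangle=\langle h,A^\top\mu\rangle$ for conjugate exponents;
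- an almost sure property of the root holds almost surely at every node.

A *local function* is a bounded measurable function of a ball of fixed radius. Local functions are dense in $L^p$ for $p<\infty$. We evaluate them on the finite graph, using the value zero where the ball is not a tree. We use the standard law of large numbers for configuration models:
$$\frac1n\sum_iu_i\to\langle u,1\rangle\quad\text{in probability, for every local }u.\tag{A.1}$$
It holds for sums over variables or checks. It holds both for i.i.d. supports and for uniform supports of prescribed block sizes.

In Appendices C–F the regularizers are even. Row and column sign changes preserve the law of $A$. We may therefore multiply every $x_i^\natural$ and $w_a$ by an independent fair sign, and record these signs $\sigma$ as marks. Permuting columns within blocks also lets us take the support of a deterministic signal to be uniform.

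Write $\mathbb E_\sigma$ for the average over these signs alone. A function is *odd* if reversing all of $\sigma$ reverses its sign. If $u$ is odd and local, then on the finite graph
$$\big\|(\mathbb E_\sigma u_iu_j)_{i,j}\big\|_{\rm op}\le C_u.\tag{A.2}$$
Indeed, $\mathbb E_\sigma u_i=0$, so an entry vanishes unless the two balls meet. The constant $C_u$ is explicit in terms of $\Delta$, the radius and $\sup|u|$.

## Appendix B. Proof of Theorem 1

Call $h$ a *solution* if, with $r=(w-Ah)/\gamma$, we have $(A^\top r)_i\in\partial F_i(h_i)$ for all $i$. Put $\tau=\gamma/\Delta^2$. Solutions are exactly the fixed points of
$$\Gamma(h)_i=\operatorname{prox}_{\tau F_i}\Big(h_i+\frac\tau\gamma\big(A^\top(w-Ah)\big)_i\Big).$$
This map contracts differences by the factor $(1+\tau\kappa)^{-1}$. It does so in $\ell_2$ on any graph with degrees at most $\Delta$, and also in $L^2$. In particular,
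$$\text{two solutions whose difference is in }\ell_2\text{ are equal.}\tag{B.1}$$

**Step 1: convergence.** The iterates $h^t=\Gamma^t(0)$ depend on finite balls and are square-integrable. On the tree they converge geometrically in $L^2$, hence almost surely at every node, to a solution $h^*$ with residual $r^*$.

On the finite graph they converge to $\hat h$ at the same rate. Apply (A.1) to functions of $h^t$, after truncation, and then let $t\to\infty$. This gives all the asserted limits with $h^*,r^*$ in place of $H,R$.

**Step 2: finite modifications.** Call a tree problem *convergent* if $h^t$ converges at every node, and call the limit its *canonical solution*. Modify a convergent problem by deleting one edge, or by adding a *tilt* $-uh_j$ to one cost. Let $\Gamma'$ be the new map.

The differences $z^t=\Gamma'^t(0)-h^t$ satisfy $z^{t+1}=\Lambda_t(z^t)$, where
$$\Lambda_t(z)=\big[\Gamma'(h^t+z)-\Gamma'(h^t)\big]+\big[\Gamma'(h^t)-\Gamma(h^t)\big].$$
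The second bracket has fixed finite support and converges. Coordinate $i$ of the first is bounded by a constant times the sum of $|z_j|$ over the variables $j$ within distance two of $i$.

By dominated convergence, the $\Lambda_t$ converge pointwise as maps on $\ell_2$. They are contractions with a common factor, so $z^t$ converges in $\ell_2$. Thus the modified problem is convergent, and the two canonical solutions differ by an $\ell_2$ vector.

**Step 3: existence.** By Step 2, the half-tree behind any edge is almost surely convergent under every tilt at its root. For a half-tree rooted at a variable $j$, let $\varphi_j(u)$ be the root value of the canonical solution with tilt $u$. This function depends only on that half-tree.

Let $z\in\ell_2$ be the difference of the solutions for tilts $u$ and $u'$. Summing the strong monotonicity inequalities for the $\partial F_i$ gives $\kappa\|z\|_2^2\le(u-u')z_j$. So $\varphi_j$ is nondecreasing and $1/\kappa$-Lipschitz.

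Restrict a canonical solution to the half-tree of a variable $k$ below a check $c$. The restriction solves the problem there with tilt $A_{ck}r_c$. By Step 2 and (B.1), it is canonical. Hence $h_k=\varphi_k(A_{ck}r_c)$.

Substituting this identity into the solution equations gives (4) and (5). Disjoint half-trees are independent, so the laws of the $\varphi_j$ form a fixed point. The same substitution in the full tree identifies the root values of $h^*,r^*$ with $H,R$. Finally, on an edge $(a,j)$,
$$|\varphi_j(0)|\le|h_j^*|+|r_a^*|/\kappa,$$
so the second moment is finite.

**Step 4: uniqueness.** Take any fixed point with finite second moment. Place independent messages with its laws at a given depth, and propagate them toward the root. These constructions are consistent as the depth grows. They define inward messages on the infinite tree, and (4) and (5) then define the outward messages. Seen from an edge, the two half-trees with their inward messages are independent, so unimodularity persists.

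Compute $\tilde h_i$ and $\tilde r_a$ from all incoming messages, as for $H$ and $R$. Both are square-integrable. On each edge they form the unique solution of
$$h=\tilde\varphi_{i\to a}(A_{ai}r),\qquad r=\tilde r_{a\to i}(A_{ai}h).$$
Hence $\tilde h$ is a solution with residual $\tilde r$. Strong convexity and unimodularity give
$$\kappa\|\tilde h-h^*\|_{L^2}^2\le\langle\tilde h-h^*,A^\top(\tilde r-r^*)\rangle=-\gamma\|\tilde r-r^*\|_{L^2}^2.$$
So $\tilde h=h^*$.

Now propagate a tilt $u$ down the half-tree of $j$ behind an edge $(a,j)$, using these messages. This gives a solution of the tilted problem. For $u_0=A_{aj}r_a^*$, it is the restriction of $h^*$.

Let $z_i$ and $t_i$ be the changes in the value and in the incoming tilt at variable $i$, when $u_0$ is replaced by $u$. The equations at $i$ and at its child checks give
$$\kappa z_i^2+\sum_{k\text{ grandchild of }i}t_kz_k\le t_iz_i.$$
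Every $t_kz_k$ is nonnegative, because responses are nondecreasing. Summing to any finite depth shows that $z\in\ell_2$. By (B.1), the tilted solution is canonical. Thus $\tilde\varphi_{j\to a}=\varphi_j$. ∎

## Appendix C. Supporting lemmas

From now on, all variable degrees are at least three.

**Lemma 1.** *There are $\alpha,b\in(0,1)$ and $C>0$, depending only on $\Delta$ and the $\pi_s$, such that the following holds w.h.p. For all $h\in\mathbb R^n$ and all sets $U$ of variables,*
$$\|h_U\|_1\le\Big(\frac{|U|}{\alpha n}\Big)^b\|h\|_1+2\|Ah\|_1.\tag{C.1}$$
*Put $q=\lceil2/b\rceil$. For all $e\in[0,\infty)^n$, with $\bar e=(n^{-1}\sum_ie_i^q)^{1/q}$,*
$$\sum_ie_i|h_i|\le2\alpha^{-b}\bar e\,\|h\|_1+2\|e\|_\infty\|Ah\|_1,\tag{C.2}$$
$$\sum_ie_i|h_i|\le C\bar e\,\big(\|h\|_1+\sqrt n\,\|Ah\|_2\big).\tag{C.3}$$

*Proof.* Expose the edges of a set of $k\le\alpha n$ variables one at a time. Call an edge a *repeat* if its check has already been reached. For small $\alpha$, each edge is a repeat with conditional probability at most $Ck/n$. The probability that some set of size $k$ has more than $5k/4$ repeats is at most
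$$\binom nk2^{\Delta k}(Ck/n)^{5k/4}\le\big(C'(k/n)^{1/4}\big)^k.$$
For small $\alpha$, the sum over $1\le k\le\alpha n$ tends to zero. Assume that no such set exists.

Let $1\le|U|\le\alpha n$, and order $U$ by decreasing $|h_i|$. Let $n_i$ count the repeats at $i$ in this order. The first $k$ of the $n_i$ sum to at most $5k/4$. The triangle inequality at each check, followed by summation by parts, gives
$$\|Ah_U\|_1\ge\sum_{i\in U}(\deg i-2n_i)|h_i|\ge\tfrac12\|h_U\|_1.$$

Let $N(U)$ be the checks adjacent to $U$, and let $U^+$ be the variables adjacent to $N(U)$. Then $|U^+|\le\Delta^2|U|$. On $N(U)$ we have $Ah_U=Ah-Ah_{U^+\setminus U}$. With $\theta=\Delta/(\Delta+\frac12)$, it follows that
$$\|h_U\|_1\le\theta\|h_{U^+}\|_1+2(1-\theta)\|(Ah)_{N(U)}\|_1.$$

Iterate this $j$ times, where $j$ is the largest integer with $\Delta^{2(j-1)}|U|\le\alpha n$. Define $b$ by $\theta=\Delta^{-2b}$. Then $\theta^j\le(|U|/\alpha n)^b$, which proves (C.1). For $|U|>\alpha n$, (C.1) is trivial.

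Alternatively, bound the residual norm at step $k=0,\dots,j-1$ by $(\Delta^{2k+1}|U|)^{1/2}\|Ah\|_2$. Since $\theta\Delta>1$, the resulting geometric sum is at most a constant times its last term. Hence
$$\|h_U\|_1\le\Big(\frac{|U|}{\alpha n}\Big)^b\big(\|h\|_1+C\sqrt n\,\|Ah\|_2\big).$$

Apply both bounds to $U_t=\{i:e_i>t\}$ and integrate over $0<t<\|e\|_\infty$. By Markov's inequality,
$$\int_0^\infty(|U_t|/n)^b\,dt\le\int_0^\infty\min\{1,(\bar e/t)^2\}\,dt=2\bar e.$$
This gives (C.2) and (C.3). ∎

Lemma 1 needs errors that are small in $L^q$ for a large $q$, whereas the DE controls only $L^2$. The next lemma closes this gap.

**Lemma 2.** *Let $2<q<\infty$, and let $v$ be a bounded odd function of the variable-rooted tree.*

*(i) If $v$ lies in the $L^2$-closure of $\{A^\top\mu:\mu\text{ local}\}$, then it lies in the $L^q$-closure of that set.*

*(ii) If $v=A^\top r$ with $r\in L^2$ odd, then there are local $\mu_k$ with $\mu_k\to r$ in $L^2$ and $A^\top\mu_k\to v$ in $L^q$.*

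*Proof.* Assume $|v|\le1$, and let $p=q/(q-1)$. In case (i), put $r=0$. By the Hahn–Banach theorem, it suffices to prove
$$\langle h,v\rangle=\langle Ah,r\rangle\tag{C.4}$$
for all $h\in L^p$ with $Ah=0$ in case (i), or with $Ah\in L^2$ in case (ii).

**Step 1: an inequality for local functions.** Put $N_p(u)=\|(\mathbb E_\sigma u^2)^{1/2}\|_{L^p}$. For this step, let $u,g,v,r,\mu$ be arbitrary local functions. Let $v',r'$ be odd and local, with $|v'|\le1$. For $M>0$, set $\chi=\max(C_{v'},C_{r'})N_p(u)/M$. We claim that
$$\begin{aligned}|\langle u,v\rangle-\langle g,r\rangle|\le{}&\|\mu\|_{L^\infty}N_1(Au-g)+M\|v-A^\top\mu\|_{L^2}+\|g\|_{L^2}\|r-\mu\|_{L^2}\\&+N_p(u)\big(\|v-v'\|_{L^q}+\chi^{1/q}\big)+\|g\|_{L^2}\big(\|r-r'\|_{L^2}+\chi^{1/2}\big).\end{aligned}\tag{C.5}$$

Work on the finite graph, and condition on everything except $\sigma$. Each coordinate of each function is then a vector in the Hilbert space $L^2(\sigma)$. Let $\Pi$ be the orthogonal projection of this space onto
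$$\operatorname{span}\{u_i:\|u_i\|_{L^2(\sigma)}>M\},$$
and put $\Pi'=I-\Pi$.

Applied coordinatewise, both projections commute with $A$. Use the pairing $\langle u,v\rangle_n=n^{-1}\sum_i\mathbb E_\sigma u_iv_i$, and likewise for checks. Then
$$\begin{aligned}\langle u,v\rangle_n-\langle g,r\rangle_n={}&\langle\Pi'(Au-g),\mu\rangle_n+\langle\Pi'u,v-A^\top\mu\rangle_n+\langle\Pi'g,\mu-r\rangle_n\\&+\langle u,\Pi v\rangle_n-\langle g,\Pi r\rangle_n.\end{aligned}$$
Every $\Pi'u_i$ has norm at most $M$. So the first three terms give the first line of (C.5).

For the last two terms, note that $\operatorname{rank}\Pi\le M^{-1}\sum_i\|u_i\|_{L^2(\sigma)}$. Summing (A.2) over an orthonormal basis of the range of $\Pi$ gives
$$\sum_i\|\Pi v_i'\|_{L^2(\sigma)}^q\le\sum_i\|\Pi v_i'\|_{L^2(\sigma)}^2\le C_{v'}\operatorname{rank}\Pi.$$
The second inequality also holds for $r'$, with $C_{r'}$. Split $v=(v-v')+v'$ and $r=(r-r')+r'$, and apply Hölder's inequality. Letting $n\to\infty$ and using (A.1) proves (C.5).

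By continuity, (C.5) extends to $g,r\in L^2$, to $v\in L^q$, and to every $u$ that is an $N_p$-limit of local functions.

**Step 2: strong smoothing.** Let $T_t$ average a function over independent resampling of each sign in $\sigma$ with probability $1-e^{-t}$. This is a strongly continuous symmetric Markov semigroup, and it commutes with $A$.

Bonami's inequality [20] states that $\|T_t\psi\|_{L^2(\sigma)}\le\|\psi\|_{L^p(\sigma)}$ when $e^{-2t}\le p-1$. For such $t$, the function $T_th$ is an $N_p$-limit of local functions.

Apply (C.5) with $u=T_th$ and $g=T_tAh$. The first term vanishes. For fixed $M,v',r'$, the hypotheses let us choose $\mu$ so that the next two terms are arbitrarily small. Then let $M\to\infty$. Finally, let $v'\to v$ in $L^q$ and $r'\to r$ in $L^2$. We obtain
$$\langle T_th,v\rangle=\langle T_tAh,r\rangle\quad\text{for all large }t.$$

**Step 3: removing the smoothing.** For $1<p<\infty$, a symmetric Markov semigroup on $L^p$ extends analytically to a sector around the positive $t$-axis [21, Chapter III, Theorem 1]. Both sides above are therefore real-analytic on $(0,\infty)$, so they agree for every $t>0$. Letting $t\downarrow0$ proves (C.4). ∎

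## Appendix D. Proof of Theorems 2 and 5(a,b)

Let $\xi_i=\operatorname{sign}x_i^\natural$. Put $\mathcal C_i=\{\beta_i\xi_i\}$ if $\xi_i\ne0$, and $\mathcal C_i=[-\beta_i,\beta_i]$ otherwise. The directional derivative of $\|\cdot\|_\beta$ at $x^\natural$ is
$$D_n(h)=\sum_i\max_{v_i\in\mathcal C_i}v_ih_i.$$
By convexity, $\|x^\natural+h\|_\beta-\|x^\natural\|_\beta\ge D_n(h)$. On the tree, let $D(h)$ be the expectation of the root summand.

### D.1 The limit γ ↓ 0

Let $h^\gamma$ be the tree solution for the costs (7), weighted as in Section 4.2. It is odd, and $E_\gamma=\|h^\gamma\|_{L^2}^2$. It minimizes, over $L^2$,
$$\mathcal J_\gamma(h)=D(h)+\tfrac12\|h\|_{L^2}^2+\tfrac1{2\gamma}\|Ah\|_{L^2}^2.$$
For $\gamma'<\gamma$, strong convexity gives
$$0\ge\min\mathcal J_{\gamma'}\ge\min\mathcal J_\gamma+\tfrac12\|h^\gamma-h^{\gamma'}\|_{L^2}^2.$$
Thus $h^\gamma$ converges in $L^2$ to an odd $h^0$, and $E_0=\|h^0\|_{L^2}^2$ exists. Since $\mathcal J_\gamma(h^\gamma)\le0$,
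$$Ah^0=0,\qquad D(h^0)\le-E_0/2.\tag{D.1}$$

Suppose $E_0=0$. The solution equations say that $v^\gamma=A^\top r^\gamma-h^\gamma$ lies in $\mathcal C_i$ at every node. Let $v$ be a weak $L^2$ limit point as $\gamma\downarrow0$. Then $v$ is odd, satisfies $v_i\in\mathcal C_i$, and lies in the closure of the range of $A^\top$. Lemma 2(i), with $q$ from Lemma 1, gives
$$\inf_{\mu\text{ local}}\big\|\operatorname{dist}(A^\top\mu,\mathcal C)\big\|_{L^q}=0.\tag{D.2}$$

### D.2 Recovery

Let $0<t\le\frac12$. Suppose that, at densities $\varepsilon'$, some local $\mu$ satisfies
$$2\alpha^{-b}\big\|\operatorname{dist}(A^\top\mu,\mathcal C)\big\|_{L^q}<\beta_{\min}t/4.\tag{S}$$
We show that, for i.i.d. supports with densities $\varepsilon_s\le\varepsilon_s'-2t$, there is a constant $K$ such that w.h.p.
$$D_n(h)\ge\tfrac t2\|h\|_\beta-2K\|Ah\|_1\quad\text{for all }h.\tag{D.3}$$

First take an i.i.d. support at densities $\varepsilon'$, and let $e_i=\operatorname{dist}((A^\top\mu)_i,\mathcal C_i)$. Then
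$$D_n(h)\ge\mu^\top Ah-\sum_ie_i|h_i|.$$
Both $\mu$ and $e$ are bounded. By (C.2), (A.1) and (S), there is a constant $K$ such that w.h.p.
$$Z:=\sup_{\|h\|_\beta\le1}\{-D_n(h)-K\|Ah\|_1\}\le t/4.\tag{D.4}$$

Each summand of $-D_n(h)$ is either $\pm\beta_ih_i$, with a fair sign, or $-\beta_i|h_i|$. Two replacements make the supremum stochastically smaller:

1. Replacing $\pm\beta_ih_i$ by $-\beta_i|h_i|$, which lowers the objective pointwise.
2. Replacing $\pm\beta_ih_i$ by $\pm\beta_i|h_i|$, again with a fair sign.

To verify the second, condition on all other terms and call their sum $G(h)$. Put $a_\pm=\sup(G\pm\beta_ih_i)$. Then
$$\sup(G+\beta_i|h_i|)=\max(a_+,a_-),\qquad\sup(G-\beta_i|h_i|)\le\min(a_+,a_-).$$

Now take an i.i.d. support at densities $\varepsilon$. Independently, with probability $t$, overwrite each summand of $-D_n$ by $+\beta_i|h_i|$. Let $Z'$ be the resulting supremum.

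In block $s$, a summand is now linear with probability $\varepsilon_s(1-t)$, equals $+\beta_i|h_i|$ with probability $t$, and equals $-\beta_i|h_i|$ otherwise. Since $\varepsilon_s(1-t)+2t\le\varepsilon_s'$, this law can be reached from the law at $\varepsilon'$ by the two replacements. Hence
$$\mathbb P(Z'>t/4)\le\mathbb P(Z>t/4)\to0.$$

Suppose (D.3) fails. Before overwriting, choose a violating $h$ with $\|h\|_\beta=1$. The overwritten objective at $h$ has conditional mean
$$t-(1-t)D_n(h)-K\|Ah\|_1\ge t/2.$$
It is at most $1$, so it exceeds $t/4$ with conditional probability at least $t/4$. Therefore
$$\mathbb P\big(\text{(D.3) fails}\big)\le\frac4t\,\mathbb P(Z'>t/4)\to0.$$

If $\varepsilon'\in\mathcal R$, then (D.2) supplies (S) for every $t$. A uniform support can be coupled to lie w.h.p. inside an i.i.d. support of slightly higher densities. Shrinking the support only increases $D_n$. This proves part (a).

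### D.3 Failure

The nonzero eigenvalues of the integer matrix $A^\top A$ are at most $\Delta^2$. Their product is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. So, for $0<\tau<1$, at most $n\log\Delta/\log(1/\tau)$ of them lie in $(0,\tau^2]$.

Let $Q_1$ and $Q_2$ be the spectral projections of $A^\top A$ for $(0,\tau^2]$ and $(\tau^2,\infty)$. For odd local functions $h,h'$, we have
$$\mathbb E_\sigma\|Q_1h\|_2^2\le C_h\operatorname{rank}Q_1,\qquad\|Q_2h\|_2\le\|h-h'\|_2+\|Ah'\|_2/\tau.$$
The first bound uses (A.2). It follows that $\limsup_n\mathbb E\operatorname{dist}(h,\ker A)/\sqrt n\le\mathcal E$, where
$$\mathcal E=\Big(\frac{C_h\log\Delta}{\log(1/\tau)}\Big)^{1/2}+\|h-h'\|_{L^2}+\frac{\|Ah'\|_{L^2}}\tau.$$

If $x^\natural$ is a minimizer, then $D_n\ge0$ on $\ker A$. In that case $-D_n(h)\le\beta_{\max}\sqrt n\operatorname{dist}(h,\ker A)$. When $D(h)<0$, Markov's inequality and (A.1) therefore give
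$$\limsup_n\mathbb P(x^\natural\text{ is a minimizer})\le\frac{\beta_{\max}\mathcal E}{-D(h)}.\tag{D.5}$$

Suppose $E_0>0$. Choose $h$ close to $h^0$. Next choose $\tau$ so that the first term of $\mathcal E$ is small. Then choose $h'$ so close to $h^0$ that $\|Ah'\|_{L^2}/\tau$ is small. By (D.1), these choices make the right side of (D.5) arbitrarily small.

Hence, w.h.p., every minimizer differs from $x^\natural$ by a nonzero null vector. By (C.1), such a vector has at least $\alpha n$ nonzero entries. This proves part (b).

Finally, suppose the support $U$ has sufficiently small density. Then (C.1) gives
$$D_n(h)\ge\beta_{\min}\|h\|_1-2\beta_{\max}\|h_U\|_1>0$$
for every nonzero null vector $h$. By part (b), all sufficiently small densities belong to $\mathcal R$. Theorem 2 is the case $J=1$, $\beta_1=1$. ∎

## Appendix E. Proof of Theorem 3

In the noiseless problem, balls of a given radius have finitely many types. A local function is therefore a finite table. The constants $\alpha,b$ can be chosen explicitly from $\Delta$. Consider two tests.

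- **Lower test.** If (S) holds for $(\varepsilon',t,\mu)$, then Section D.2 and Theorem 2(b) give $\varepsilon^*\ge\varepsilon'-2t$. Every $\varepsilon'<\varepsilon^*$ lies in $\mathcal R$, by Theorems 2(a) and 5(b). So the test can be passed for every such $\varepsilon'$ and every $t\in(0,\frac12]$.
- **Upper test.** If $\mathcal E<-D(h)$ holds for $(\varepsilon,h,h',\tau)$, then (D.5) and Theorem 2(a) give $\varepsilon^*\le\varepsilon$. By Section D.3, the test can be passed for every $\varepsilon\in(\varepsilon^*,1]$.

For fixed tables, each test is a strict inequality between continuous functions of $(\lambda,\rho)$. A passed test therefore remains valid nearby. This proves lower and upper semicontinuity of $\varepsilon^*$.

The tables and parameters may be taken rational, and both sides of each test are computable. Start from the interval $[0,1]$ and enumerate all tests, evaluating them with increasing precision. The certified lower and upper bounds converge to $\varepsilon^*$. Stop when they are close enough. ∎

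## Appendix F. Proof of Theorem 4

We treat the weighted norm, which also completes Theorem 5.

On the tree, let $x^\eta$ be the solution with ridge parameter $\eta$, and put $r^\eta=(y-Ax^\eta)/\gamma$. Both are odd. The optimal value $V_\eta$ decreases to some $V_0\ge0$ as $\eta\downarrow0$. For $\eta'<\eta$, evaluate the objective with parameter $\eta'$ at $x^\eta$. Strong convexity of the loss in the residual gives
$$V_\eta-V_{\eta'}\ge\frac\gamma2\|r^\eta-r^{\eta'}\|_{L^2}^2+\frac{\eta-\eta'}2\|x^\eta\|_{L^2}^2.$$
Thus $r^\eta$ converges in $L^2$ to an odd $r$, and $\eta\|x^\eta\|_{L^2}^2\to0$.

The solution equations read $A^\top r^\eta=v^\eta+\eta x^\eta$, with $|v_i^\eta|\le\beta_i$ and $v_i^\eta x_i^\eta=\beta_i|x_i^\eta|$. Letting $\eta\downarrow0$ in these equations, and in their pairing with $x^\eta$, gives
$$|(A^\top r)_i|\le\beta_i,\qquad V_0=\langle r,y\rangle-\frac\gamma2\|r\|_{L^2}^2.$$

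Let $L_n$ be the Lasso objective on the finite graph. Evaluating it at local approximations of $x^\eta$ shows that $L_n(\hat x)/n\le V_0+o_{\mathbb P}(1)$.

For the other direction, Lemma 2(ii) gives a local $\mu$ for which both $\|\mu-r\|_{L^2}$ and $\|e\|_{L^q}$ are arbitrarily small, where $e_i=(|(A^\top\mu)_i|-\beta_i)_+$. Put $\hat r=(y-A\hat x)/\gamma$. Since $\|\hat x\|_\beta\ge\mu^\top A\hat x-\sum_ie_i|\hat x_i|$,
$$L_n(\hat x)\ge\mu^\top y-\frac\gamma2\|\mu\|_2^2+\frac\gamma2\|\hat r-\mu\|_2^2-\sum_ie_i|\hat x_i|.$$

The bound $L_n(\hat x)\le L_n(0)$ gives $\|\hat x\|_1=O(n)$ and $\|A\hat x\|_2=O(\sqrt n)$ w.h.p. By (C.3), the last sum is an arbitrarily small multiple of $n$. By (A.1), the first two terms, divided by $n$, are arbitrarily close to $V_0$.

Hence $L_n(\hat x)/n\to V_0$, and $\|\hat r-\mu\|_2^2/n$ is arbitrarily small w.h.p. It follows that, in probability,
$$\frac1n\|A(\hat x-x^\natural)\|_2^2\to\|w-\gamma r\|_{L^2}^2,\qquad\frac1n\|\hat x\|_\beta\to V_0-\frac\gamma2\|r\|_{L^2}^2.$$
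The right sides are the limits of the corresponding tree quantities as $\eta\downarrow0$. Appendix B identifies those quantities with the DE expressions. ∎

## References

1. H. Zhang, A. Abdi, F. Fekri. A general compressive sensing construct using density evolution. arXiv:2204.04963.
2. T. Richardson, R. Urbanke. The capacity of low-density parity-check codes under message-passing decoding. *IEEE Trans. Inf. Theory* 47, 2001.
3. D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* 22, 2009.
4. M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory* 58, 2012.
5. M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* 25, 2015.
6. S. Oymak, J. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference* 7, 2018.
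7. A projection criterion for Gaussian phase transitions in basis pursuit. arXiv:2612.44452.
8. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton Conference*, 2008.
9. A. Dimakis, R. Smarandache, P. Vontobel. LDPC codes for compressed sensing. *IEEE Trans. Inf. Theory* 58, 2012.
10. F. Zhang, H. Pfister. On the iterative decoding of high-rate LDPC codes with applications in compressed sensing. arXiv:0903.2232.
11. A. Montanari. Estimating random variables from random sparse observations. arXiv:0709.0145.
12. M. C. Angelini, F. Ricci-Tersenghi, Y. Kabashima. Compressed sensing with sparse, structured matrices. arXiv:1207.2853.
13. C. Moallemi, B. Van Roy. Convergence of min-sum message-passing for convex optimization. *IEEE Trans. Inf. Theory* 56, 2010.
14. V. Guruswami, P. Manohar, J. Mosheiff. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *Computational Complexity Conference*, 2022.
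15. V. Anantharam, J. Salez. The densest subgraph problem in sparse random graphs. *Ann. Appl. Probab.* 26, 2016.
16. D. Aldous, A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* 15, 2005.
17. D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.* 12, 2007.
18. W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.* 4, 1994.
19. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
20. A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.
21. E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.
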